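# THE KNAPSACK PROBLEM: ALGORITHMS THAT DEPEND ON THE SPREAD OF THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The knapsack problem can be solved quickly when its weights are small, and also when they take few values. We treat weights of any size which lie in $q$ intervals of length $w\ge2$. With arbitrary upper bounds on the $n$ variables, the problem is solved in time $(qw)^{O(q)}$ times a fixed polynomial in the input length. Without upper bounds, the factor drops to $(q+1)^{O(q)}w^{1+\varepsilon}$ for every fixed $\varepsilon>0$.

Both results come from theorems on general integer programs. The first concerns bounded programs with $m$ equations and coefficients at most $\Delta$ in absolute value. We allow the right hand side to range over an arbitrary polyhedron and obtain the factor $(2m\Delta)^{O(m^2)}$, which Eisenbrand and Weismantel obtained for a single right hand side. The second implies that programs with a finite feasible set and no upper bounds on the variables are fixed-parameter tractable in the doubling constant of their columns. For bounded variables we do not obtain a running time in which the exponents of $n$ and $w$ are both independent of $q$.

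## Form of the Problem.

We consider the problem

$$\text{(1)}\qquad \text{Maximize } cx\quad\text{subject to } ax\le b,\ x\ge0,\ x\text{ integer},$$

with $n$ variables and positive integer data. In the bounded variable version we also require $x\le\alpha$, where $\alpha$ is an integer vector written in binary.

Glover [9] noticed that the enumeration of Gilmore and Gomory [8] does badly when the weights are nearly equal, as in the constraint

$$43x_1+42x_2+50x_3+41x_4+39x_5\le115 .$$

He grouped the variables by the value of $\lfloor b/a_i\rfloor$ and showed that a problem with one group is solved by sorting. For several groups he returned to enumeration. This leaves the question of what closeness of the weights is worth in general.

Closeness in ratio is not enough. Adding a large constant to the numbers of an equal-cardinality partition problem gives NP-hard instances within two adjacent groups. We therefore measure closeness by differences. The weights form *$q$ classes of spread $w$* if there are integers $A_1,\dots,A_q$ with

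$$a_i=A_{j(i)}+r_i,\qquad 0\le r_i\le w .$$

We take $w\ge2$, and place no restriction on the $A_j$, $b$, $c$ or $\alpha$.

Let $V$ be the matrix with $q+1$ rows whose $i$th column is $(e_{j(i)},r_i)$, where $e_j$ is a unit vector. The knapsack constraint becomes $(A_1,\dots,A_q,1)Vx\le b$. Thus (1) is a case of

$$\text{(2)}\qquad \text{Maximize } cx\quad\text{subject to } Vx\in Q,\ x\ge0,\ x\text{ integer},$$

again with or without the bounds $x\le\alpha$. Here $V$ is an $m\times n$ integer matrix, $c$ is an integer vector, and $Q$ is a rational polyhedron given by inequalities. We write $L$ for the binary length of the input, and $\operatorname{poly}(L)$ for a polynomial of absolutely bounded degree.

## Known Methods.

One line of work is polynomial in the largest weight $a_{\max}$. Bringmann [1] and Jin [14] reached time $\tilde O(n+a_{\max}^2)$, and Zhou [21] has lowered the exponent to $1.834+\varepsilon$. These are the better methods when all weights are small. They gain nothing from large weights being close together.

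A second line allows large numbers but few integer variables. A linear program with $h\ge2$ integer variables and any number of continuous ones can be solved in time $h^{O(h)}$ times a polynomial in its length (Lenstra [17], Kannan [15]). We use this result for all our subproblems. If equal columns are merged, as in Etscheid, Kratsch, Mnich and Röglin [7], it solves (2) in time exponential in the number of distinct columns. For (1) this is exponential in $qw$. For a matrix with entries in $[-\Delta,\Delta]$ it is doubly exponential in $m$.

When $Q$ is a single point, Eisenbrand and Weismantel [6] solve the bounded version of (2) in time $(2m\Delta)^{O(m^2)}\operatorname{poly}(L)$. Chen, Mao and Zhang [2] have improved the dependence on $\Delta$ for fixed $m$. The starting point of [6] is that an integer optimum lies near a fractional one, and this fails for general $Q$. One can instead try every right hand side, but already for a 0-1 knapsack this puts $q$ in the exponent of $n$.

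Related problems with a free right hand side have been studied by Hunkenschröder, Pokutta and Weismantel [12] for special convex objectives. Ligthart [18] and Koutecký, Lassota and Ligthart [16] use the convexity of the value function on residue classes. We also use residue classes, but let the modulus change as the computation proceeds.

For unbounded variables, the counting argument below goes back to Gomory [10] and to Eisenbrand and Shmonin [5]. The idea of listing the supports of lexicographically optimal solutions appears in Deng, Mao and Zhong [3] and in Randolph and Węgrzycki [19]. The latter solve unbounded subset sum in time $n^{O_K(\log\log\log n)}$ when the set of weights has doubling constant $K$. Jansen, Ohnesorge and Schumacher [13] treat mixed-integer and $n$-fold programs by what they call canonical truncation, and we claim no priority for truncation as a device.

## Relations for Bounded Variables.

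Let $H$ be an integer, at least 2, which bounds the number of rows of $V$, the number of its distinct columns, and the absolute value of each of its square subdeterminants. All proofs are collected in the appendix.

**Theorem 1.** *The bounded version of (2) reduces to $H^{O(m)}$ mixed integer linear programs, each with at most $m$ integer variables. It can be solved in time $H^{O(m)}\operatorname{poly}(L)$.*

**Corollary 1.** *The bounded variable knapsack problem with $q$ classes of spread $w$ can be solved in time $(qw)^{O(q)}\operatorname{poly}(L)$.*

**Corollary 2.** *If the entries of $V$ lie in $[-\Delta,\Delta]$, where $\Delta\ge1$, the bounded version of (2) can be solved in time $(2m\Delta)^{O(m^2)}\operatorname{poly}(L)$ for every rational polyhedron $Q$.*

The theorem rests on a substitute for proximity. Merge equal columns, let the variables be continuous, and require only that $Vx$ be a lattice point of the same parity as at the integer optimum. The solution of this relaxation may be very far from the integer optimum. However, *the columns of the variables in which it is far cannot generate the whole lattice.* If they did, the midpoint of the two solutions could be rounded to an integer solution with no expected loss.

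We may therefore guess a proper sublattice containing the far columns. Every variable whose column lies outside it is then confined to a short window, and the argument is repeated on the sublattice.

It would be too costly to guess the values of the confined variables at every stage. We keep them in the relaxation instead, as a convex combination of integer assignments in the proper residue class. Only the residues are guessed, and the costs of these guesses telescope.

**Example.**

Maximize $\quad 2000x_1+2004x_2+2005x_3$

subject to $\quad 1000x_1+1002x_2+1003x_3\le100101,\qquad \alpha_i=100.$

The columns of $V$ are $(1,0)$, $(1,2)$ and $(1,3)$. With the correct parity, the first relaxation gives $(49.5,\ 50.5,\ 0)$ and $Vx=(100,101)$. The first two columns generate the sublattice in which the second coordinate is even. Passing to this sublattice forces $x_3$ to be an average of odd integers. The next relaxation then gives the optimum $(50,49,1)$.

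## Relations for Unbounded Variables.

Without upper bounds, a part of a solution can always be replaced by a better part of the same weight. This is the principle of Glover's first theorem. Applied to all small parts at once, it removes $q$ from the exponent of $w$. It also makes the size of the entries of $V$ irrelevant, since only the number of distinct sums of columns matters.

Write $|u|=\sum u_i$. Let $\gamma(k)$ be the number of distinct pairs $(|u|,Vu)$ over nonnegative integer vectors $u$ with $|u|\le k$. For a number $N\ge2$ and an integer $d\ge1$, we say that $V$ has *growth $(N,d)$* if

$$\gamma(k)\le N(1+k/d)^d\qquad\text{for all }k\ge0 .$$

A *pattern* assigns fixed values to some variables and leaves the others free.

**Theorem 2.** *Let $V$ have growth $(N,d)$, and let $0<\varepsilon\le1$. There is a list of at most $M=2^{O(d/\varepsilon)}N^{1+\varepsilon}$ patterns, each with at most $8d/\varepsilon$ free variables, with the following property. For every $Q$ such that (2), without upper bounds, has a finite nonempty feasible set, some pattern contains an optimal solution. The list does not depend on $Q$, and can be constructed in time $M\operatorname{poly}(L+\log M)$.*

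For the knapsack problem we may take $V=a$, and one list then serves all capacities $b$.

**Corollary 3.** *For every fixed $\varepsilon>0$, problem (1) without upper bounds, with $q$ classes of spread $w$, can be solved in time $(q+1)^{O(q)}\,w^{1+\varepsilon}\operatorname{poly}(L)$.*

The subproblems here are pure integer programs with $O(q)$ variables. The singly exponential algorithm of the recent preprint [22] therefore replaces $(q+1)^{O(q)}$ by $2^{O(q)}$.

**Example.** Let class $j$ consist of two variables, with weights $A_j,\ A_j+1$ and profits $p_j,\ p_j+\delta_j$, where $\delta_1>\dots>\delta_q$. Suppose a solution uses the lighter item of class $j$ and the heavier item of class $k>j$. Exchanging each for the other item of its class preserves the weight and gains $\delta_j-\delta_k$. Hence, of the $2^q$ ways of using one variable from each class, at most $q+1$ need be examined, whatever the $A_j$ may be.

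The theorem also applies when no classes are visible. The *doubling constant* of a finite set $P$ is $K=|P+P|/|P|$.

**Corollary 4.** *Suppose that the set of columns of $V$ has doubling constant $K$, and that (2) has no upper bounds and a finite feasible set. For every fixed $\varepsilon>0$, the problem reduces to $2^{O(K\log^C 2K)}n^{1+\varepsilon}$ integer programs with $O(K\log^C 2K)$ variables, where $C$ is an absolute constant. It can be solved in time $2^{O(K\log^C 2K)}\operatorname{poly}(L)$.*

In particular the unbounded knapsack problem, and with it unbounded subset sum, is solved with an exponent of $n$ that does not depend on $K$. This improves the bound of [19].

The same method tolerates upper bounds at the price of a power of $n$.

**Theorem 3.** *Let $V$ have growth $(N,d)$, and let $0<\varepsilon\le1$. The bounded version of (2) reduces to at most $(2+4n/d)^dN^{1+\varepsilon}$ integer programs with at most $8d/\varepsilon$ variables. For fixed $q$ and $\varepsilon$, the bounded variable knapsack problem with $q$ classes of spread $w$ can be solved in time $n^{q+1}w^{1+\varepsilon}\operatorname{poly}(L)$.*

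For 0-1 variables, the last bound is given by dynamic programming over the class totals. The point of Theorem 3 is that the $\alpha_i$ may be exponentially large.

## Conclusion.

Weights which are large but close together can be handled at a cost governed by their spread. Without upper bounds, the cost is nearly linear in $w$ for any fixed number of classes. With upper bounds, the number of classes can be removed from the exponent of $n$ (Corollary 1) or from the exponent of $w$ (Theorem 3). We have not been able to remove it from both. Whether time $f(q)\,w^{O(1)}\operatorname{poly}(L)$ is possible is left open, even for 0-1 variables. The constants in the exponents have not been optimized, and no computational tests have been made.

## APPENDIX

**Proof of Theorem 1.**

*Preliminaries.* Variables with a zero column are optimized separately. We merge variables with equal columns into *types* $i=1,\dots,t$, where $t\le H$. Type $i$ has a column $v_i\ne0$ and a variable $z_i$, the sum of the merged variables. We again write $\alpha_i$ for its upper bound.

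Let $f_i(z_i)$ be the best profit of type $i$ for the real value $z_i\in[0,\alpha_i]$. This function is concave, and linear between consecutive integers. Put $f=\sum f_i$.

We may assume that distinct integer vectors have distinct values of $f$. To arrange this, take an integer $D>\max(1,\max\alpha_i)$ and replace $f$ by $D^tf+\sum D^{i-1}z_i$. Suppose the problem is feasible, and let $z^*$ be its unique optimum.

For a set $J$ of types, let $\bar J$ be its complement, $V_J$ the matrix of its columns, $\Lambda(J)$ the lattice they generate, and $S(J)$ their real span. Put $T=4H^4$. We use the following standard fact (cf. Graver [11]).

> (G) Every integer vector $g$ with $Vg=0$ is a sum of integer vectors in the kernel of $V$ which conform to $g$ in sign and have entries at most $tH$ in absolute value.

Indeed, by Carathéodory's theorem $g$ is a nonnegative combination of at most $t$ conforming circuits of $V$. By Cramer's rule these may be taken integral with entries at most $H$. Splitting off the integer parts of the coefficients proves (G).

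*The relaxation.* A *state* consists of

- a set $J$ of types, with $\Lambda=\Lambda(J)$;
- a coset $C$ of $2\Lambda$ in $\mathbb Z^m$;
- for each $i\notin J$, a window $W_i$ of at most $2T+1$ consecutive integers in $[0,\alpha_i]$.

The state is *correct* if $Vz^*\in C$ and $z_i^*\in W_i$ for all $i\notin J$.

Consider the assignments $z\in\prod_{i\notin J}W_i$ whose total $V_{\bar J}z$ lies in $C+\Lambda$. For each such total keep the most profitable assignment, and call the resulting list $Z$. The windows allow at most $(2tHT+1)^m$ totals, so $Z$ is found by dynamic programming in time $H^{O(m)}\operatorname{poly}(L)$. The relaxation belonging to the state is

$$\text{(3)}\qquad\begin{aligned}\text{Maximize }\ &\sum_{i\in J}f_i(y_i)+\sum_{z\in Z}\lambda_z\sum_{i\notin J}f_i(z_i)\\ \text{subject to }\ &\lambda\ge0,\quad \sum\lambda_z=1,\quad y_{\bar J}=\sum\lambda_zz,\\ &0\le y_i\le\alpha_i\ \ (i\in J),\qquad Vy\in Q\cap C.\end{aligned}$$

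The condition $Vy\in C$ requires at most $m$ integer variables, and all other variables are continuous. In a correct state $z^*_{\bar J}$ belongs to $Z$, since a better assignment with the same total would improve $z^*$. The value of (3) is then at least $f(z^*)$.

**Lemma 1.** *Let a state with $J\ne\emptyset$ be correct, let $(y,\lambda)$ solve (3), and let $F=\{i\in J:|y_i-z_i^*|>T\}$. Then $\Lambda(F)\ne\Lambda(J)$.*

*Proof.* Suppose $\Lambda(F)=\Lambda$. In particular $F\ne\emptyset$. Put $\bar z=(z^*+y)/2$. Since $Vy-Vz^*\in2\Lambda$ and $Q$ is convex, we have

$$V\bar z\in Q\cap(C+\Lambda).$$

We construct a random integer vector $u$ such that always $0\le u\le\alpha$ and $Vu=V\bar z$, while $\mathbb Eu=\bar z$ and $\mathbb Ef(u)\ge f(z^*)$. Every value of $u$ is then feasible, so uniqueness of the optimum gives $u=z^*$ with probability one. It follows that $y=z^*$, contradicting $F\ne\emptyset$.

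*(a) The coordinates outside $J$.* Let $X$ be the finite set of integer vectors $z$ indexed by $\bar J$ with $0\le z_i\le\alpha_i$ and $V_{\bar J}z\in C+\Lambda$. Giving mass $1/2$ to $z^*_{\bar J}$ and mass $\lambda_z/2$ to each $z\in Z$ defines a distribution on $X$ with mean $\bar z_{\bar J}$. Among all distributions on $X$ with this mean and at least this expected profit, choose one minimizing $\mathbb E\|z\|_2^2$. Let $u_{\bar J}$ have that distribution.

We claim that any two points $z,z'$ of its support differ by at most $tH$ in each coordinate. Suppose that $|z'_i-z_i|>tH$. Since $V_{\bar J}(z'-z)\in\Lambda$, the vector $z'-z$ extends to an integer vector in the kernel of $V$. Decompose this vector by (G), take a summand with nonzero $i$th entry, and let $g$ be its restriction to $\bar J$.

Then $V_{\bar J}g\in\Lambda$. Both $g$ and $z'-z-g$ conform in sign to $z'-z$, and both have a nonzero $i$th entry. Hence $z+g$ and $z'-g$ belong to $X$. Move an equal small mass from $z$ to $z+g$ and from $z'$ to $z'-g$. The mean is unchanged, and by concavity of each $f_j$ the expected profit does not decrease. Per unit of mass moved, $\mathbb E\|z\|_2^2$ changes by $-2g\cdot(z'-z-g)<0$. This contradiction proves the claim. In particular,

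$$|u_i-\bar z_i|\le tH\qquad(i\notin J).$$

*(b) Restoring the total.* Choose $B\subseteq F$ whose columns form a basis of $S(J)$. The vector $V_{\bar J}(\bar z_{\bar J}-u_{\bar J})$ lies in $S(J)$, so it equals $V_Je$ for a unique real vector $e$ supported on $B$. This vector depends linearly on $\bar z_{\bar J}-u_{\bar J}$, and hence $\mathbb Ee=0$. By Cramer's rule,

$$|e_i|\le H\,\|\bar z_{\bar J}-u_{\bar J}\|_1\le t^2H^2 .$$

Put $p=\bar z_J+e$. Then $V_Jp=V\bar z-V_{\bar J}u_{\bar J}\in\Lambda$. There is therefore an integer vector $p^0$, not necessarily within the bounds, with $V_Jp^0=V_Jp$.

*(c) Rounding.* For each $i\in J\setminus F$ we have $v_i\in\Lambda(F)$. Thus some integer kernel vector supported on $F\cup\{i\}$ has $i$th entry 1. By (G), there is such a vector $g^i$ with entries at most $tH$. Add to these a basis of the kernel of $V_F$ consisting of circuits. We obtain a basis of the real kernel of $V_J$, made of at most $t$ integer vectors with entries at most $tH$.

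Expand $p-p^0$ in this basis. Round each coefficient up or down at random so as to preserve its mean, and let $u_J$ be $p^0$ plus the rounded combination. Then $u$ is integral, $Vu=V\bar z$, and $\mathbb Eu=\bar z$.

If $i\in J\setminus F$, the coefficient of $g^i$ is $\bar z_i-p_i^0$, and no other basis vector involves $i$. So $u_i$ is $\lfloor\bar z_i\rfloor$ or $\lceil\bar z_i\rceil$. It obeys its bounds, and $\mathbb Ef_i(u_i)=f_i(\bar z_i)$.

If $i\in F$, then $|u_i-\bar z_i|\le t^2H^2+t^2H\le T/2$. So $u_i$ lies between $z_i^*$ and $y_i$. It obeys its bounds, and $f_i(u_i)$ lies on or above the chord of $f_i$ between these two points.

In both cases concavity gives

$$\mathbb Ef_i(u_i)\ge\tfrac12\big(f_i(z_i^*)+f_i(y_i)\big).$$

Together with (a), this shows that $\mathbb Ef(u)$ is at least the average of $f(z^*)$ and the value of (3). Hence $\mathbb Ef(u)\ge f(z^*)$. ∎

*Chains.* A *step* from $J$ leads to $J^+=\{i\in J:v_i\in\Gamma\}$, where $\Gamma$ is of one of two kinds:

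1. a hyperplane of $S(J)$ spanned by columns of $J$;
2. a subgroup of prime index in $\Lambda(J)$, such that $S(J^+)=S(J)$.

In both cases $J^+\ne J$. If $F\subseteq J$ and $\Lambda(F)\ne\Lambda(J)$, then some step has $F\subseteq J^+$. When $S(F)\ne S(J)$, we extend $S(F)$ to a hyperplane of the first kind. Otherwise we take a maximal proper subgroup of $\Lambda(J)$ containing $\Lambda(F)$.

A *chain* is a sequence of steps $J_0,J_1,\dots$ leading from the set of all types to the empty set. The *index* of its $k$th step is

$$\iota_k=[\Lambda(J_k)\cap S(J_{k+1}):\Lambda(J_{k+1})].$$

**Lemma 2.** *Along any chain, $\prod\iota_k\le H$. There are $H^{O(m)}$ chains, and they can be listed in time $H^{O(m)}$.*

*Proof.* Working backwards, choose nested sets $B_0\supseteq B_1\supseteq\cdots$ such that $B_k\subseteq J_k$ is a basis of $S(J_k)$. Put $\Phi_k=[\Lambda(J_k):\Lambda(B_k)]$. Intersecting both lattices with $S(J_{k+1})$ cannot increase the index, so

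$$\Phi_k\ \ge\ [\Lambda(J_k)\cap S(J_{k+1}):\Lambda(B_{k+1})]\ =\ \iota_k\Phi_{k+1}.$$

Moreover $\Phi_0\le[\mathbb Z^m\cap S(J_0):\Lambda(B_0)]$. The latter index is the greatest common divisor of the maximal minors of $V_{B_0}$, and is at most $H$. This proves the first assertion.

A chain has at most $m$ steps of the first kind. Their hyperplanes are all determined by one ordered basis of columns, for which there are at most $t^m$ choices.

At a step of the second kind the prime $p$ is at most $\iota_k$. So the primes have product at most $H$, and there are at most $\log_2H$ of them. The number $R(H)$ of sequences of integers greater than 1 with product at most $H$ satisfies $R(H)\le1+\sum_{2\le p\le H}R(H/p)$, which gives $R(H)\le H^2$ by induction.

A lattice of rank at most $m$ has at most $p^m$ subgroups of prime index $p$. For given primes, this leaves at most $H^m$ choices of subgroups. Finally, the two kinds of step can be interleaved in at most $2^{m+1}H$ ways. Running through all these choices lists every chain. ∎

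*The algorithm.* For each chain, begin with $J_0$ and try each of the at most $2^m$ cosets $C_0$ of $2\Lambda(J_0)$ in $\Lambda(J_0)$. At stage $k$, solve (3) by a fixed deterministic procedure, abandoning the branch if it is infeasible. For $i\in J_k\setminus J_{k+1}$, let $W_i$ consist of the integers of $[0,\alpha_i]$ within distance $T$ of $y_i$. Earlier windows are retained. Then branch on the coset $C_{k+1}\subseteq C_k$ of $2\Lambda(J_{k+1})$, as follows.

At a step of the second kind there are $\iota_k$ such cosets, and we try them all.

At a step of the first kind, take a basis $B\subseteq J_{k+1}$ of $S(J_{k+1})$ and a column $v$ of $J_k$ outside this subspace. Choose a set of rows on which $(V_B,v)$ is square and nonsingular, and let $\phi(s)$ be the determinant of $(V_B,s)$ on these rows. The integer linear form $\phi$ vanishes on $S(J_{k+1})$ but not on $S(J_k)$, and $|\phi(v_i)|\le H$ for all $i$. If the windows are correct, they confine

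$$\phi(Vz^*)=\sum_{i\notin J_{k+1}}\phi(v_i)z_i^*$$

to a known set of at most $2tHT+1$ integers. For each of these values, the points of $C_k$ at which $\phi$ takes that value form at most one coset of $2(\Lambda(J_k)\cap S(J_{k+1}))$. This splits into $\iota_k$ cosets of $2\Lambda(J_{k+1})$. We try all cosets obtained in this way.

By Lemma 2, each chain gives at most $2^mH(2tHT+1)^m$ branches, each with at most $m+\log_2H+1$ stages. In all, $H^{O(m)}$ programs (3) are solved. Each has length $H^{O(m)}\operatorname{poly}(L)$ and at most $m\le H$ integer variables, which gives the stated time.

At the end of a branch, $J$ is empty and $C$ is a single point. If (3) is feasible there, $Z$ consists of one feasible integer solution. We return the best solution so obtained, and report infeasibility if there is none.

It remains to see that $z^*$ is obtained. One initial state is correct. Suppose a correct state with $J_k\ne\emptyset$ is reached. By Lemma 1, some step has $F\subseteq J_{k+1}$. For this step the new windows contain the corresponding components of $z^*$, and one of the cosets tried contains $Vz^*$. Since every sequence of steps extends to a chain, the next correct state is also reached. By induction we reach a correct state with $J=\emptyset$, and there $Z=\{z^*\}$. ∎

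**Proof of Corollary 1.** The matrix with columns $(e_{j(i)},r_i)$ has $q+1$ rows and at most $q(w+1)$ distinct columns. Its subdeterminants avoiding the last row are $0$ or $\pm1$.

A nonsingular submatrix containing the last row has one more column than it has class rows, and each class row contains a 1. Either one column belongs to none of these classes, or two columns belong to the same class. The determinant is accordingly $\pm r_i$ or $\pm(r_i-r_{i'})$. We may therefore take $H=q(w+1)$. ∎

**Proof of Corollary 2.** There are at most $(2\Delta+1)^m$ distinct columns, and all subdeterminants are at most $(m\Delta)^m$ in absolute value. Take $H=(3m\Delta)^m$. ∎

**Proof of Theorem 2.** Put

$$\ell=\log_2N,\qquad s=\max(8d,2\ell),\qquad T=2^{\lceil\varepsilon\ell/(2d)\rceil}.$$

Then $T\ge2$ and $T^d\le2^dN^{\varepsilon/2}$.

We first note that for integers $h\ge0$ and $U\ge1$,

$$\text{(4)}\qquad (U+1)^h\le\gamma(hU)\quad\text{implies}\quad h\le\max\Big(8d,\ \frac{2\ell}{\log_2(U+1)}\Big).$$

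For if $\rho=h/d\ge8$, then $\rho\le2^{\rho/2-1}$, so $1+\rho U\le\rho(U+1)\le(U+1)^{\rho/2}$. The growth condition then gives $(U+1)^h\le N(U+1)^{h/2}$, and (4) follows.

Order integer vectors by profit, breaking ties lexicographically. This is a total order, invariant under translation. Call $u\ge0$ *undominated* if it is the best nonnegative integer vector with its pair $(|u|,Vu)$. The best feasible solution of (2) is undominated.

If $x$ is undominated and $0\le u\le x$, then $u$ is undominated. Indeed, a better vector $u'$ with the same pair as $u$ would make $x-u+u'$ better than $x$.

Suppose an undominated $x$ has $h$ components which are at least $U$. Letting these components range over $0,\dots,U$, with the others zero, gives $(U+1)^h$ undominated vectors. Their pairs are distinct, so $(U+1)^h\le\gamma(hU)$. By (4) with $U=1$, the vector $x$ has at most $s$ nonzero components. By (4) with $U=T$, at most $8d/\varepsilon$ of its components are at least $T$.

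For every undominated $u$ with all components at most $T$, form the pattern which fixes $x_i=u_i$ when $u_i<T$ and leaves $x_i$ free when $u_i=T$. It has at most $8d/\varepsilon$ free variables. Every undominated $x$ belongs to the pattern of the vector $u_i=\min(x_i,T)$. So the list has the required property for every $Q$.

Each such $u$ has $|u|\le sT$. Using $\ln(1+y)\le\sqrt y$, we find

$$\gamma(sT+1)\le NT^d(1+s/d)^d\le 2^dN^{1+\varepsilon/2}e^{\sqrt{sd}} .$$

Since $\sqrt{sd}\le3d+2d/\varepsilon+\varepsilon\ell/4$, this is at most $M=2^{O(d/\varepsilon)}N^{1+\varepsilon}$.

To construct the list, generate the undominated vectors in order of $|u|$. Given those with $|u|=k$, add each unit vector to each of them, sort by $Vu$, and keep the best vector for each value. This produces exactly the undominated vectors with $|u|=k+1$, because each of them arises in this way. We stop at the first level containing no vector with all components at most $T$, since no later level contains one. At most $M$ vectors are kept and at most $nM$ are examined. ∎

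The construction uses $N$ and $d$ only through $T$, and the list is valid for every $T$. If they are unknown, one may run the method for $T=2^j$, $j=1,2,\dots$, giving the $j$th run a share of the time proportional to $j^{-2}$. This costs a factor $O(\log^2N)$.

**Proof of Corollary 3.** Take $V=a$. The pair $(|u|,au)$ is determined by the $q$ class totals of $u$ and by $\sum r_iu_i$. With $d=q+1$,

$$\gamma(k)\le\binom{k+q}{q}(kw+1)\le wd\binom{k+d}{d}\le wd\,e^d(1+k/d)^d .$$

Apply Theorem 2 with $N=wd\,e^d$, and solve the integer program belonging to each pattern. ∎

**Proof of Corollary 4.** We use Freiman's theorem with the bounds of Sanders [20]. If a finite set $P$ in a torsion-free abelian group has $|P+P|\le K|P|$, then $P$ lies in a generalized arithmetic progression $G$ of dimension $r=O(K\log^{O(1)}2K)$ and size at most $2^{O(K\log^{O(1)}2K)}|P|$.

For $j\ge1$, the $j$-fold sum of $G$ is covered by $j^r$ translates of $G$. With $d=r+1$, it follows that

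$$\gamma(k)\le(k+1)^d|G|\le d^d|G|\,(1+k/d)^d .$$

Apply Theorem 2 with $N=2d^d|G|$, and solve each subproblem. The progression itself need not be found. ∎

**Proof of Theorem 3.** Keep $T$ and the order from the proof of Theorem 2. Let $x$ be the best feasible solution, and put $\alpha_i'=\min(\alpha_i,2T)$. If $\alpha_i\le2T$, put $u_i=x_i$. Otherwise put

$$u_i=\begin{cases}x_i&\text{if }x_i<T,\\ T&\text{if }T\le x_i\le\alpha_i-T,\\ 2T-(\alpha_i-x_i)&\text{if }x_i>\alpha_i-T.\end{cases}$$

Then $0\le u\le x$ and $0\le\alpha'-u\le\alpha-x$. For every integer $u'$ with $0\le u'\le\alpha'$ and the same pair as $u$, the vector $x-u+u'$ is therefore feasible. Hence $u$ is the best vector in this box with its pair.

The number of pairs occurring in the box is at most

$$\gamma(2nT)\le NT^d(1+2n/d)^d\le(2+4n/d)^dN^{1+\varepsilon/2}.$$

The best vector for each pair is found by dynamic programming over the variables, with at most $2T+1=O(N^{\varepsilon/2})$ values for each variable.

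The vector $u$ determines $x_i$ except when $\alpha_i>2T$ and $u_i=T$. Let $h$ be the number of these free variables. Suppose that two vectors supported on them, with entries in $0,\dots,T$, had the same pair. Their difference $g$ would make both $x+g$ and $x-g$ feasible, and one of these would be better than $x$. So $(T+1)^h\le\gamma(hT)$, and (4) gives $h\le8d/\varepsilon$.

It thus suffices to solve one integer program for each listed $u$ with at most $8d/\varepsilon$ free variables. The bound for the knapsack problem follows from the growth estimate in the proof of Corollary 3. ∎

The argument by parity and midpoints in Lemma 1 is of the kind introduced by Doignon [4].
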